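\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PX}{\mathrm{P}_X}

\title{\bf Elementary Learning Rates for\\ Best-scored Random Forest Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the learning rates stated by Hang, Liu and
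Steinwart for best-scored random trees and forests. The sample error is handled by a union
bound. The approximation error follows from the fact that a uniform cut multiplies the
product of the distances from a point to two opposite faces of its cell by a uniform
variable. The argument replaces the constant $0.22$ in the original rate by $4/(\beta+2)$,
where $\beta$ is the margin-noise exponent. We obtain the original theorem in every
dimension $d$ when $\beta\le178/11$, and for every $\beta$ when $d=1$. The theorem cannot
be proved as printed, since a counterexample shows that it is false whenever $d\ge3$ and
$\beta>178/11$. In the remaining case $d=2$, $\beta>178/11$, we prove a slower rate and
leave the original one undecided.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random forest \citep{Breiman01} classifies by a vote among randomized decision trees.
Splits that depend on the data are hard to analyze, so much of the theory concerns the
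purely random forest of \citet{Breiman00}, whose partitions ignore the sample.
\citet{BDL08} prove its consistency, and \citet{AG14} compute the bias of several related
models. For Lipschitz posterior probabilities, \citet{GZ20} obtain the classification rate
$n^{-1/(8d+2)}$. More recently, \citet{BPS26} derive pointwise regression bounds from the
shape of the random cells.

\citet{HLS19}, henceforth HLS, let each tree be the best of $k$ purely random candidates,
as judged by a penalized empirical risk. Their main result is Theorem~3.2, which their
Theorem~3.4 extends to forests. For noise exponent $\alpha$, margin-noise exponent $\beta$
and any $\delta\in(0,1)$, it asserts that with probability at least $1-4e^{-\tau}$ the
excess risk is at most $Cr_n$. Here $C$ does not depend on $n$, and
\begin{align}\label{eq:rn}
r_n:=n^{-\frac{c_T\beta}{c_T\beta(2-(1-\delta)\vartheta)+4d}},
\qquad c_T:=0.22,\qquad \vartheta:=\frac{\alpha}{1+\alpha}.
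\end{align}
Their proof, the only one we know of, passes through VC dimension, covering and entropy
numbers, Rademacher averages, peeling, an oracle inequality based on Talagrand's
inequality, and the saturation level of random binary search trees.

We make two contributions.
\emph{(i)} We prove learning rates using nothing deeper than Markov's inequality. They
contain \eqref{eq:rn}, for the same algorithm, tuning and assumptions, whenever $d=1$ or
$\beta\le178/11\approx16.18$. After retuning they are strictly faster for
$0<\beta<178/11$.
\emph{(ii)} We show that the restriction on $\beta$ is necessary: for every $d\ge3$ and
every $\beta>178/11$, the assertion of HLS is false. Thus we prove their theorem wherever
it is true, with the possible exception of $d=2$, $\beta>178/11$, which we do not decide.

Section~\ref{sec:prelim} fixes the notation and the algorithm. The oracle inequality and
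the rates are stated in Section~\ref{sec:main}, which ends with a comparison with earlier
work. Section~\ref{sec:error} states the bounds on the two error terms, and
Section~\ref{sec:counter} describes the counterexample. Section~\ref{sec:proofs} contains
the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\X:=[0,1]^d$, and let $D$ consist of $n$ independent copies of a pair
$(X,Y)\in\X\times\{-1,1\}$ with law $\mathrm{P}$. Write $\PX$ for the law of $X$ and
$\eta(x):=\mathrm{P}(Y=1\mid X=x)$. The Bayes classifier $f^*$ equals $1$ where
$\eta\ge1/2$ and $-1$ elsewhere. For a classifier $g$, let
$\mathcal{R}(g):=\mathrm{P}(g(X)\ne Y)$, and let $\mathcal{R}_D(g)$ be its error frequency
on $D$. With $d\mu:=|2\eta-1|\,d\PX$, the excess risk and its empirical version are
\[
\Ex(g):=\mathcal{R}(g)-\mathcal{R}(f^*)=\mu(g\ne f^*),\qquad
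\Ex_D(g):=\mathcal{R}_D(g)-\mathcal{R}_D(f^*).
\]
The symbols $\PP$ and $\E$ refer to the sample and the partitions, and $|A|$ is the volume
of $A$. For $0\le\kappa<1$ and $p\in\mathbb{N}_0$ we put
\begin{align}\label{eq:pi}
\pi_p(\kappa):=\prod_{j=1}^p\Bigl(1-\frac{\kappa}{j}\Bigr)
\le\exp\Bigl(-\sum_{j=1}^p\frac{\kappa}{j}\Bigr)\le(p+1)^{-\kappa}.
\end{align}

\subsection{Purely Random Tree}

Start from $\A_0:=\{\X\}$. At step $j\ge1$, pick one of the $j$ cells of $\A_{j-1}$, one of
the $d$ coordinates, and a relative position in $(0,1)$, all uniformly and independently.
Cutting that cell in that coordinate at that position gives $\A_j$. Points on the cut go to
the upper cell. The sequence of choices is denoted by $Z$ and is independent of $D$. Let
$\T_{Z,p}$ be the set of the $2^{p+1}$ classifiers that are constant on the cells of
$\A_p$. The approximation error
\[
\Ex^*_p(Z):=\min_{g\in\T_{Z,p}}\Ex(g)
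\]
is nonincreasing in $p$.

\subsection{Best-scored Random Forest}

Let $Z_1,\dots,Z_k$ be independent copies of $Z$, let $\lambda>0$, and let
$\emptyset\ne I\subset\mathbb{N}_0$. The \emph{best-scored tree} $\hat g$ and its number of
splits $\hat p$ are obtained by minimizing
\[
\lambda p^2+\mathcal{R}_D(g)\qquad\text{over}\quad
1\le\ell\le k,\quad p\in I,\quad g\in\T_{Z_\ell,p}.
\]
HLS define their algorithm with $I=\mathbb{N}_0$, whereas their theorems prescribe a single
value of $p$. Allowing a general $I$ covers both readings. The \emph{best-scored forest}
$\hat f$ is the majority vote of $m$ such trees $\hat g_1,\dots,\hat g_m$, built on the same
sample from independent candidates. A tied vote gives the label $1$.

\section{Main Results and Statements}\label{sec:main}

We list the assumptions, state an oracle inequality, and then give the rates for one tree
and for the forest.

\subsection{Fundamental Assumptions}

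Let $\X_1:=\{\eta>1/2\}$ and $\X_{-1}:=\{\eta<1/2\}$. For $x\in\X_{\pm1}$, let $\Delta(x)$
be the $\ell_1$-distance from $x$ to $\X_{\mp1}$, and put $\Delta:=0$ elsewhere. The
following assumptions are those of HLS; see \citet{Tsybakov04} and
\citet[Chapter~8]{SC08} for their origin.

\begin{assumption}[Noise exponent]\label{ass:noise}
For some $\alpha\in[0,\infty]$ and $c_\alpha>0$, we have
$\PX(|2\eta-1|\le h)\le c_\alpha h^\alpha$ for all $h\ge0$.
\end{assumption}

For $\alpha=\infty$ we read $h^\infty=0$ when $h<1$, and we set $\vartheta:=1$.

\begin{assumption}[Margin-noise exponent]\label{ass:margin}
For some $\beta\in(0,\infty)$ and $c_\beta>0$, we have
$\mu(\Delta\le h)\le c_\beta h^\beta$ for all $h\ge0$.
\end{assumption}

We omit $\beta=0$, for which $r_n=1$ and there is nothing to prove.

\begin{assumption}[Distance controls the noise]\label{ass:dist}
For some $\gamma\in[0,\infty)$ and $c_\gamma>0$, we have
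$|2\eta-1|\le c_\gamma\Delta^\gamma$ almost surely under $\PX$.
\end{assumption}

\subsection{Oracle Inequality for Best-scored Random Trees}

The first result needs none of these assumptions. Put $N(s):=\PX(|2\eta-1|<s)$.

\begin{theorem}\label{thm:oracle}
Let $\lambda,\tau>0$ and $s\in(0,1]$. Conditionally on $Z_1,\dots,Z_k$, with probability at
least $1-2e^{-\tau}$,
\[
\lambda\hat p^2+\Ex(\hat g)\le
3\min_{\ell\le k,\,p\in I}\bigl(\lambda p^2+\Ex^*_p(Z_\ell)\bigr)
+2sN(s)+\frac{8}{\lambda n^2s^2}+\frac{8\tau+4\log(4k)}{ns}.
\]
\end{theorem}

\subsection{Learning Rates for Best-scored Random Trees}

Call an exponent $\rho>0$ \emph{admissible} if
\[
\rho\le\rho_\beta:=\frac{\beta}{(\beta+2)d},
\qquad\text{or}\qquad d=1\ \text{ and }\ \rho\le\frac{\beta}{6}.
\]

\begin{theorem}\label{thm:tree}
Let Assumptions~\ref{ass:noise} and~\ref{ass:margin} hold, let $\rho$ be admissible, and
let $\lambda_0,\tau>0$. Suppose that $r\in(0,1]$ satisfies
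\begin{align}\label{eq:tuning}
nr^{2-\vartheta+1/\rho}\ge1,\qquad \lambda=\lambda_0r^{1+2/\rho},\qquad
\lfloor r^{-1/\rho}\rfloor\in I.
\end{align}
Then, with probability at least $1-3e^{-\tau}$,
\[
\lambda\hat p^2+\Ex(\hat g)\le C(\tau)\,r,
\]
where $C(\tau):=3\lambda_0+3K(\tau)+2c_\alpha+8/\lambda_0+8\tau+4\log(4k)$ and $K(\tau)$ is
given in Proposition~\ref{prop:approx}.
\end{theorem}

With $\rho=\rho_\beta$ and the smallest permitted $r$, we get for all $d$, $\alpha$ and
$\beta$ the rate
\begin{align}\label{eq:newrate}
n^{-\frac{\beta}{\beta(2-\vartheta)+(\beta+2)d}}.
\end{align}
This is \eqref{eq:rn} with $\delta=0$ and with $4/(\beta+2)$ in place of $c_T$.

\subsection{Learning Rates for Ensemble Forest}

\begin{theorem}\label{thm:forest}
Under the conditions of Theorem~\ref{thm:tree}, we have
$\Ex(\hat f)\le2C(\tau+\log m)\,r$ with probability at least $1-3e^{-\tau}$.
\end{theorem}

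The parameters used by HLS are
\begin{align}\label{eq:HLStuning}
\lambda_n:=\lambda_0\,n^{-\frac{c_T\beta+8d}{c_T\beta(2-(1-\delta)\vartheta)+4d}},
\qquad
p_n:=\Bigl\lfloor n^{\frac{4d}{c_T\beta(2-(1-\delta)\vartheta)+4d}}\Bigr\rfloor.
\end{align}
Their proof fixes one constant $\lambda_0$, while we allow any. Their statements print the
exponent of $p_n$ with a minus sign, but their proof yields the sign above. The next result
is their Theorems~3.2--3.5 in the indicated range.

\begin{corollary}\label{cor:HLS}
Let Assumptions~\ref{ass:noise} and~\ref{ass:margin} hold, and suppose that $d=1$ or
$\beta\le178/11$. Let $\delta\in[0,1)$, $\lambda=\lambda_n$, and $I=\mathbb{N}_0$ or
$I=\{p_n\}$. Then, for all $n\ge1$ and $\tau>0$, each of the bounds
\[
\Ex(\hat g)\le C(\tau)\,r_n,\qquad \Ex(\hat f)\le2C(\tau+\log m)\,r_n
\]
holds with probability at least $1-3e^{-\tau}$. For $\alpha<\infty$,
Assumption~\ref{ass:margin} may be replaced by Assumption~\ref{ass:dist}, with
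$\beta:=\gamma(\alpha+1)$.
\end{corollary}

\subsection{Comments and Discussions}

Once the candidates are drawn, there are at most $k2^{p+1}$ classifiers with $p$ splits.
For this reason no empirical process theory is needed. Combining an exponential inequality
with a weighted union bound is a standard method. \citet{SN06} and \citet{BSRM07} analyze
dyadic trees by counting in this way, and \citet{BS18} treat histograms under the present
assumptions with the finite-class bound of \citet[Theorem~7.2]{SC08}. Counting costs a term
$\log k$ that is absent from the oracle inequality of HLS. This does not affect their rate
theorems, whose constants may depend on $k$. The step from trees to forests is the one used
by HLS, and the relation $\beta=\gamma(\alpha+1)$ is from \citet[Lemma~8.23]{SC08}. We
reprove both.

For the approximation error we follow the cell of one point, as \citet{BDL08} do. That a
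cut multiplies one of the distances from the point to the faces by a uniform variable
appears in \citet[Proposition~16]{AG14} for balanced trees. Powers of the product of two
such distances also govern partial match queries in quadtrees \citep{CJ11,Curien12}. What
we add is the shift of the point in Lemma~\ref{lem:product}(ii), which turns the law of the
product into a bound on each factor. HLS and \citet{BPS26} instead bound the effect of a
cut at relative position $U$ by $\max\{U,1-U\}$. The shift gives an exponent that is exact
for $d\ge3$, by Theorem~\ref{thm:counter}(i).

As an illustration, a Lipschitz $\eta$ satisfies the assumptions with $\alpha=0$ and
$\gamma=\beta=1$. For $k=1$ and a single value of $p$, the algorithm is the ordinary purely
random forest, and \eqref{eq:newrate} becomes $n^{-1/(3d+2)}$ in probability. This may be
compared with the rate $n^{-1/(8d+2)}$ in expectation of \citet{GZ20}.

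We finally locate the error in the original argument. The proof of Proposition~4.1 in HLS
claims that the largest $i$-th side length among \emph{all} cells of $\A_p$ has expectation
$O(p^{-c_T/(4d)})$. It treats the number of cuts of the widest cell in coordinate $i$ as
binomial, although that cell is selected after the cuts are seen. In fact, the cells never
cut in coordinate $i$ form a Galton--Watson tree, with two children with probability
$1-1/d$ and none otherwise. For $d\ge3$ it survives with probability $(d-2)/(d-1)$, and
then every $\A_p$ contains a cell whose $i$-th side has length one. \citet[Appendix~B]{MM25}
point out uncut leaves of this kind in another tree model.

\section{Error Analysis}\label{sec:error}

This section states the two estimates on which the rates rest.

\subsection{Bounding the Approximation Error Term}

Fix a coordinate $i$. Let $a_p(x)$ and $b_p(x)$ be the distances from $x$ to the lower and
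the upper face, in coordinate $i$, of its cell in $\A_p$. Let $\Pi_p:=W_1\cdots W_p$, where
the $W_j$ are independent, and $W_j$ is uniform on $(0,1)$ with probability $1/(dj)$ and
equals $1$ otherwise. A uniform variable $U$ has $\E U^{\beta/2}=2/(\beta+2)$, so
\begin{align}\label{eq:moment}
\E\,\Pi_p^{\beta/2}=\pi_p(\rho_\beta).
\end{align}

\begin{lemma}\label{lem:product}
Let $p\ge0$ and $x\in\X$.
\begin{enumerate}[(i)]
\item If $0<x_i<1$, then $a_p(x)b_p(x)$ has the law of $x_i(1-x_i)\Pi_p$.
\item For all $h\ge0$, both $\PP(a_p(x)\ge h)$ and $\PP(b_p(x)\ge h)$ are at most
$\PP(\Pi_p^{1/2}\ge h)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:approx}
Let Assumption~\ref{ass:margin} hold and let $\rho$ be admissible. For every $p\ge0$ and
$\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\min_{\ell\le k}\Ex^*_p(Z_\ell)\le K(\tau)(p+1)^{-\rho}.
\]
Here $K(\tau):=2c_\beta d^{\beta+1}e^{\tau/k}$ if $\rho\le\rho_\beta$, and
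$K(\tau):=c_\beta e^{\beta\tau/(2k)}$ otherwise.
\end{proposition}

\subsection{Bounding the Sample Error Term}

It is enough to control one classifier at a time.

\begin{lemma}\label{lem:dev}
Fix a classifier $g$, $s\in(0,1]$ and $u>0$. Each of the inequalities
\[
\Ex(g)\le2\Ex_D(g)+sN(s)+\frac{4u}{ns},\qquad
2\Ex_D(g)\le3\Ex(g)+sN(s)+\frac{4u}{ns}
\]
holds with probability at least $1-e^{-u}$.
\end{lemma}

\section{A Counterexample}\label{sec:counter}

A hyperplane as decision boundary already shows that Corollary~\ref{cor:HLS} cannot be
extended when $d\ge3$. Fix $\alpha\in(0,\infty]$ and $\beta>0$, and put
$\gamma:=(1-\vartheta)\beta$ and $v:=2x_1-1$. Define $\mathrm{P}$ by
\begin{align}\label{eq:example}
d\PX=\vartheta\beta|v|^{\vartheta\beta-1}\,dx,\qquad
2\eta(x)-1=\operatorname{sign}(v)\,|v|^\gamma.
\end{align}
Then $\Delta=|v|/2$ and $d\mu=\vartheta\beta|v|^{\beta-1}dx$. For $h\in[0,1]$ we have
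$\PX(|v|\le h)=h^{\vartheta\beta}$ and $\mu(|v|\le h)=\vartheta h^\beta$. Hence
Assumptions~\ref{ass:noise}--\ref{ass:dist} hold with exponents $\alpha$, $\beta$ and
$\gamma$, and $\beta=\gamma(\alpha+1)$ if $\alpha<\infty$.

\begin{theorem}\label{thm:counter}
Let $d\ge3$ and let $\mathrm{P}$ be given by \eqref{eq:example}. There is a constant
$c_0\in(0,1)$ such that the following hold for every $k\ge1$.
\begin{enumerate}[(i)]
\item For all $p\ge1$, we have $\PP\bigl(\Ex^*_p(Z)\ge c_0p^{-\rho_\beta}\bigr)\ge c_0$.
\item Let $\beta>178/11$, $\delta\in[0,1)$, $\lambda=\lambda_n$, and $I=\mathbb{N}_0$ or
$I=\{p_n\}$. Then, for all $\lambda_0>0$ and $C>0$,
\[
\liminf_{n\to\infty}\PP\bigl(\Ex(\hat g)>Cr_n\bigr)\ge c_0^k/2.
\]
\item Let $\vartheta\beta\ge4$, and suppose that cells without sample points receive a fixed
label. There is $c_1>0$ such that $\PP\bigl(\Ex(\hat g)\ge c_1n^{-2/d}\bigr)\ge c_0^k/2$
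for all $n$, $\lambda$ and $I$.
\end{enumerate}
\end{theorem}

Choosing $\tau$ with $4e^{-\tau}<c_0^k/2$ in (ii) contradicts Theorems~3.2 and~3.3 of HLS.
It also contradicts their Theorems~3.4 and~3.5, which include $m=1$. The rates
\eqref{eq:rn} approach $n^{-1}$ for large $\alpha,\beta$ and small $\delta$, and (iii) shows
that no other tuning of the tree attains such rates.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:upper} is the entire proof of the learning rates.
Section~\ref{sec:lower} concerns only the counterexample.

\subsection{Proofs of the Learning Rates}\label{sec:upper}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
(i) Given the past, step $j$ cuts the cell of $x$ in coordinate $i$ with probability
$1/(dj)$, and otherwise leaves both distances unchanged. Given also the side of $x$ on
which this cut falls, its position is uniform on that side. It therefore multiplies one
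distance by a uniform variable and keeps the other. So the ratio
$a_jb_j/(a_{j-1}b_{j-1})$ has the law of $W_j$ whatever the past, and $a_0b_0=x_i(1-x_i)$.

(ii) We treat $b_p$, the case of $a_p$ being symmetric. We may assume $0<h\le1-x_i$, as the
claim is trivial otherwise. Let $z$ be obtained from $x$ by adding $h/2$ to its $i$-th
coordinate. If $b_p(x)\ge h$, then $z$ lies in the cell of $x$, and $a_p(z),b_p(z)\ge h/2$.
By (i) and $z_i(1-z_i)\le1/4$,
\[
\PP(b_p(x)\ge h)\le\PP\bigl(a_p(z)b_p(z)\ge h^2/4\bigr)\le\PP(\Pi_p\ge h^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Label a cell $1$ if it meets $\X_1$, and $-1$ otherwise. The measure $\mu$ is carried by
$\X_1\cup\X_{-1}$, and a point $x$ of this set is mislabeled only if its cell meets the
opposite class. In that case one of the $2d$ faces of the cell is at distance at least
$\Delta(x)/d$ from $x$. Lemma~\ref{lem:product}(ii), Fubini's theorem,
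Assumption~\ref{ass:margin} and \eqref{eq:moment} give
\[
\E\,\Ex^*_p(Z)\le2d\int\PP\bigl(d\,\Pi_p^{1/2}\ge\Delta(x)\bigr)\,\mu(dx)
=2d\,\E\,\mu\bigl(\Delta\le d\,\Pi_p^{1/2}\bigr)
\le2c_\beta d^{\beta+1}\pi_p(\rho_\beta).
\]
Suppose that $\rho\le\rho_\beta$. By \eqref{eq:pi} and Markov's inequality, one candidate
violates the claimed bound with probability at most $e^{-\tau/k}$. By independence, all $k$
do so with probability at most $e^{-\tau}$.

It remains to treat $d=1$ and $\rho\le\beta/6$. Let $\varepsilon>0$. In any dimension,
cutting a cell $A$ multiplies its contribution to $\sum_A|A|^{1+\varepsilon}$ by
$U^{1+\varepsilon}+(1-U)^{1+\varepsilon}$, whose mean is $2/(2+\varepsilon)$. Each cell is
chosen at step $j$ with probability $1/j$, so
\begin{align}\label{eq:volume}
\E\sum_{A\in\A_p}|A|^{1+\varepsilon}=\pi_p\Bigl(\frac{\varepsilon}{2+\varepsilon}\Bigr).
\end{align}
Take $\varepsilon=1$. As before, with probability at least $1-e^{-\tau}$ some candidate has
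$\max_A|A|^2\le e^{\tau/k}(p+1)^{-1/3}$. For $d=1$, a mislabeled point satisfies
$\Delta(x)\le\max_A|A|$. Hence $\Ex^*_p\le c_\beta\max_A|A|^\beta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
The variable $\xi:=\eins_{\{g(X)\ne Y\}}-\eins_{\{f^*(X)\ne Y\}}$ satisfies $|\xi|\le1$ and
has mean $\Ex(g)$. Splitting according to whether $|2\eta-1|<s$, we bound its second moment
by $\PX(g\ne f^*)\le N(s)+\Ex(g)/s$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives
\[
\E\exp\Bigl(\pm\frac{ns}{2}\Ex_D(g)\Bigr)
\le\exp\Bigl(\frac{ns}{4}\bigl(\pm2\Ex(g)+\Ex(g)+sN(s)\bigr)\Bigr).
\]
By Markov's inequality, for each sign we have
$\pm2\Ex_D(g)\le\pm2\Ex(g)+\Ex(g)+sN(s)+4u/(ns)$ with probability at least $1-e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Condition on the candidates. Apply the first inequality of Lemma~\ref{lem:dev} to every
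$g\in\T_{Z_\ell,p}$, for all $\ell$ and $p$, with $u_p:=\tau+\log(4k)+p\log4$. The total
probability of failure is at most $\sum_{p\ge0}k2^{p+1}e^{-u_p}=e^{-\tau}$. Let
$(p^*,g^*)$ attain the minimum in the theorem, and apply the second inequality to $g^*$ with
$u=\tau$. When all these inequalities hold, the definition of $\hat g$ yields
\begin{align*}
2\lambda\hat p^2+\Ex(\hat g)
&\le2\bigl(\lambda\hat p^2+\Ex_D(\hat g)\bigr)+sN(s)+\frac{4u_{\hat p}}{ns}\\
&\le2\bigl(\lambda p^{*2}+\Ex_D(g^*)\bigr)+sN(s)+\frac{4u_{\hat p}}{ns}\\
&\le2\lambda p^{*2}+3\Ex(g^*)+2sN(s)+\frac{8\tau+4\log(4k)}{ns}+\frac{4\hat p\log4}{ns}.
\end{align*}
The last term is at most $\lambda\hat p^2+(2\log4)^2/(\lambda n^2s^2)$, and
$(2\log4)^2<8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Use Theorem~\ref{thm:oracle} with $s:=r^{1-\vartheta}$ and Proposition~\ref{prop:approx}
with $p:=\lfloor r^{-1/\rho}\rfloor$. Then $\lambda p^2\le\lambda_0r$ and
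$(p+1)^{-\rho}\le r$. If $\alpha<\infty$, then $sN(s)\le c_\alpha s^{1+\alpha}=c_\alpha r$,
and if $\alpha=\infty$, then $N(s)=0$. Finally, \eqref{eq:tuning} gives
$1/(ns)\le r^{1+1/\rho}\le r$, and hence also $1/(\lambda n^2s^2)\le r/\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Wherever $\hat f\ne f^*$, at least $m/2$ of the trees differ from $f^*$. Integration against
$\mu$ gives $\Ex(\hat f)\le\frac2m\sum_{t=1}^m\Ex(\hat g_t)$. Now apply
Theorem~\ref{thm:tree} to each tree, with $\tau+\log m$ in place of $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HLS}]
Put $\rho_T:=c_T\beta/(4d)=11\beta/(200d)$. Then $\rho_T\le\rho_\beta$ exactly when
$\beta\le178/11$, and always $\rho_T\le\beta/6$. So $\rho_T$ is admissible. Moreover,
\[
nr_n^{2-(1-\delta)\vartheta+1/\rho_T}=1,\qquad
\lambda_n=\lambda_0r_n^{1+2/\rho_T},\qquad p_n=\lfloor r_n^{-1/\rho_T}\rfloor.
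\]
As $r_n\le1$, condition \eqref{eq:tuning} holds with $\rho=\rho_T$ and $r=r_n$, and
Theorems~\ref{thm:tree} and~\ref{thm:forest} apply. For the last claim,
Assumptions~\ref{ass:noise} and~\ref{ass:dist} give
\[
\mu(\Delta\le h)\le c_\gamma h^\gamma\,\PX\bigl(|2\eta-1|\le c_\gamma h^\gamma\bigr)
\le c_\alpha c_\gamma^{\alpha+1}h^{\gamma(\alpha+1)}.\qedhere
\]
\end{proof}

\subsection{Proofs for the Counterexample}\label{sec:lower}

The first part adapts the usual moment argument for additive martingales of branching
random walks \citep{Biggins92}. \citet{Curien12} uses a related martingale for quadtrees.

\begin{proof}[Proof of Theorem~\ref{thm:counter}(i)]
Write $\rho:=\rho_\beta$, $\pi_p:=\pi_p(\rho)$ and $H:=\{x\in\X:x_1=1/2\}$. Almost surely
no cut lies in $H$. For a cell meeting $H$, let $a$ and $b$ be its widths on the two sides
of $H$, and let $\sigma$ be the $(d-1)$-dimensional volume of its section by $H$. The two
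parts of the cell have $\mu$-measures $\frac\vartheta2\sigma(2a)^\beta$ and
$\frac\vartheta2\sigma(2b)^\beta$. Give the cell the weight $w:=\sigma(4ab)^{\beta/2}$.
With sums taken over the cells of $\A_p$ that meet $H$, we have
\[
\Ex^*_p(Z)=\frac\vartheta2G_p,\qquad
G_p:=\sum\sigma\,(2\min\{a,b\})^\beta\le M_p:=\sum w.
\]
By the proof of Lemma~\ref{lem:product}(i), a cut in the first coordinate replaces a weight
$w$ by $U^{\beta/2}w$ with $U$ uniform. Any other cut replaces it by the two weights $Uw$
and $(1-U)w$. The initial weight is $1$, so for $q\ge1$, as in \eqref{eq:volume},
\begin{align}\label{eq:wq}
\E\sum w^q=\pi_p(\kappa(q)),\qquad
\kappa(q):=\frac1d\Bigl(\frac{q\beta}{q\beta+2}+(d-1)\frac{q-1}{q+1}\Bigr)<1.
\end{align}
In particular $\kappa(1)=\rho$ and $\E M_p=\pi_p$.

We first bound $\E G_p$ from below. Lemma~\ref{lem:product}(ii) with $i=1$ and
\eqref{eq:moment} give
\[
\E\sum\sigma\,(2\max\{a,b\})^\beta
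\le2^\beta\int_H\E\bigl(a_p(z)^\beta+b_p(z)^\beta\bigr)\,dz\le2^{\beta+1}\pi_p.
\]
The Cauchy--Schwarz inequality then yields $(\E M_p)^2\le\E G_p\cdot2^{\beta+1}\pi_p$, that
is, $\E G_p\ge2^{-\beta-1}\pi_p$.

Next we bound a higher moment. Since $d\ge3$, we have
$\kappa'(1)\ge(d-1)/(2d)\ge1/d>\rho$. We can therefore fix $q\in(1,2]$ with
$\kappa(q)>q\rho$. For $y\in[0,1]$ we have $(1-y)^q\le1-qy+y^q$, as one sees by
differentiating and using $y^{q-1}+(1-y)^{q-1}\ge1$. The decrement $\zeta_j:=M_{j-1}-M_j$
lies between $0$ and the weight of the cell cut at step $j$, where cells missing $H$ have
weight $0$. Hence
\[
M_j^q\le M_{j-1}^q-qM_{j-1}^{q-1}\zeta_j+\zeta_j^q.
\]
Given the past, $\zeta_j$ has mean $\rho M_{j-1}/j$. By \eqref{eq:wq} and \eqref{eq:pi},
$\E\zeta_j^q\le\pi_{j-1}(\kappa(q))/j\le j^{-1-\kappa(q)}$. Using
$1-q\rho/j\le(1-\rho/j)^q$, we obtain
\[
\E M_j^q\le(1-\rho/j)^q\,\E M_{j-1}^q+j^{-1-\kappa(q)}.
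\]
Since $1-\rho/j\ge(1-1/j)^\rho$ for $j\ge2$, we have $\pi_j\ge(1-\rho)j^{-\rho}$ for
$j\ge1$. Dividing the last display by $\pi_j^q$ and summing over $j$ gives
\[
\E(G_p/\pi_p)^q\le\E(M_p/\pi_p)^q
\le1+(1-\rho)^{-q}\sum_{j\ge1}j^{-1-\kappa(q)+q\rho}=:B<\infty.
\]
By H\"older's inequality,
\[
2^{-\beta-1}\le\E(G_p/\pi_p)
\le2^{-\beta-2}+B^{1/q}\,\PP\bigl(G_p\ge2^{-\beta-2}\pi_p\bigr)^{1-1/q}.
\]
So this probability is bounded below uniformly in $p$. Together with
$\pi_p\ge(1-\rho)p^{-\rho}$, this proves (i).
\end{proof}

By (i), independence of the candidates and monotonicity in $p$, every deterministic integer
$\bar p\ge1$ satisfies
\begin{align}\label{eq:allbad}
\PP\bigl(\Ex^*_p(Z_\ell)\ge c_0\bar p^{-\rho_\beta}
\text{ for all }\ell\le k\text{ and }p\le\bar p\bigr)\ge c_0^k.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(ii)]
Now $\rho_T=c_T\beta/(4d)>\rho_\beta$. If $I=\{p_n\}$, take $\bar p=p_n$ in
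\eqref{eq:allbad}. With probability at least $c_0^k$, we get
$\Ex(\hat g)/r_n\ge c_0r_n^{\rho_\beta/\rho_T-1}$, and the right side tends to infinity.

If $I=\mathbb{N}_0$, define $\tilde r_n$ by
$\tilde r_n^{1+2/\rho_\beta}=r_n^{1+2/\rho_T}=\lambda_n/\lambda_0$. Then
$r_n\le\tilde r_n\le1$ and $\tilde r_n/r_n\to\infty$. Moreover,
\[
n\tilde r_n^{2-\vartheta+1/\rho_\beta}
=n\tilde r_n^{3/2-\vartheta}\,r_n^{1/2+1/\rho_T}\ge nr_n^{2-\vartheta+1/\rho_T}\ge1.
\]
So Theorem~\ref{thm:tree} applies with $\rho=\rho_\beta$ and $r=\tilde r_n$. Choose $\tau$
with $3e^{-\tau}=c_0^k/2$. With probability at least $1-c_0^k/2$, we have
$\lambda_n\hat p^2\le C(\tau)\tilde r_n$ and therefore
\[
\hat p\le\bar p:=\bigl\lceil(C(\tau)/\lambda_0)^{1/2}\,\tilde r_n^{-1/\rho_\beta}\bigr\rceil.
\]
By \eqref{eq:allbad}, $\Ex(\hat g)\ge c_0\bar p^{-\rho_\beta}\ge c\,\tilde r_n$ with
probability at least $c_0^k/2$, where $c>0$ does not depend on $n$.
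\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(iii)]
Put $\varepsilon:=4/\beta\le1$ and $\bar p:=\lceil\Lambda n^{2+\varepsilon}\rceil$, with
$\Lambda\ge1$ to be chosen. Let $O_\ell$ be the union of those cells of candidate $\ell$,
after $\bar p$ splits, that contain a sample point. A cell $A$ does so with probability at
most $\min\{1,n\PX(A)\}\le(n\PX(A))^\varepsilon$. Since $\PX(A)\le\beta|A|$,
\eqref{eq:volume} gives
\[
\E\,\PX(O_\ell)\le\beta^{1+\varepsilon}n^\varepsilon\,\bar p^{-\varepsilon/(2+\varepsilon)}
\le\beta^{1+\varepsilon}\Lambda^{-\varepsilon/(2+\varepsilon)}.
\]
Fix $\Lambda$, independently of $n$, so large that $\max_\ell\PX(O_\ell)\le\vartheta/4$ with
probability at least $1-c_0^k/2$. This event and the one in \eqref{eq:allbad} occur together
with probability at least $c_0^k/2$. Suppose that they do. If $\hat p\le\bar p$, then
$\Ex(\hat g)\ge c_0(2\Lambda)^{-\rho_\beta}n^{-2/d}$, because
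$(2+\varepsilon)\rho_\beta=2/d$. If $\hat p>\bar p$, then $\hat g$ is constant outside some
$O_\ell$. As $\mu(\X_{\pm1})=\vartheta/2$ and $\mu\le\PX$, this forces
$\Ex(\hat g)\ge\vartheta/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Learning rates for best-scored random forests follow from counting the labelings of a
partition and from the law of one product of distances. This proves the theorem of HLS for
$d=1$ and for $\beta\le178/11$, and it gives the rate \eqref{eq:newrate} in all cases. For
$d\ge3$ the threshold $178/11$ is exact. For $d=2$ and larger $\beta$, the moment condition
$\kappa(q)>q\rho_\beta$ used in the counterexample is not available, and we have neither
proved nor disproved the rate \eqref{eq:rn}.

\end{document}
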